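# Rerouting versus Spare Capacity in the Ring Loading Problem with Integer Demand Splitting

Claude

*Autonomous unpublished manuscript*

ABSTRACT *We consider the ring loading problem with integer demand splitting when units of demand arrive and depart one at a time. We ask how much existing traffic must be rerouted to keep the maximum link load within σ units of the optimum. On a ring with n nodes, the answer is $\Theta(n^{1/(2\sigma+1)})$ units per change, for every fixed integer $\sigma\ge 0$. The upper bound holds at every change, for a routing which depends only on the current demands. The lower bound holds on average, even if all changes are known beforehand. This cost is due to integrality: if half units are allowed, exact optimality can be kept by rerouting at most 5/2 units per change.*

## 1. Introduction

Consider an undirected ring with nodes $1,\dots,n$, where $n\ge3$. Link $l$ joins nodes $l$ and $l+1$, and link $n$ joins nodes $n$ and $1$. Let $K$ index all pairs of nodes. Pair $k$ has origin $o(k)$, destination $d(k)>o(k)$ and an integer demand $r_k\ge0$. A *routing* sends $x_k$ units of this demand clockwise and the remaining $y_k=r_k-x_k$ units counter-clockwise. The ring loading problem asks for a routing whose largest link load is minimum. We write $z$ for the optimal value over integral routings and $\bar z$ for the optimal value over fractional ones.

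The problem comes from the design of SONET rings (Cosares and Saniee [3]). Myung et al. [10] solved the fractional case by a greedy rerouting procedure. For the integral case, Lee and Chang [7] came within one unit of the optimum, and Myung [8] removed this last unit by a parity argument. Further exact algorithms appear in [9, 13], and those of Wang [15] run in linear time. In particular $z\le\bar z+1$, so for fixed demands integrality costs almost nothing.

On a ring in service, however, demands change, and moving a live circuit is expensive. An *update* increases or decreases one $r_k$ by one unit. If $\mathbf x$ and $\mathbf x'$ are the routings used for $\mathbf r$ and $\mathbf r'=\mathbf r+\mathbf e_k$, the amount *rerouted* by the update between them, in either direction, is
$$\sum_{j\in K}\left[(x_j-x'_j)^++(y_j-y'_j)^+\right]\ \le\ \|\mathbf y-\mathbf y'\|,$$
where $\|\cdot\|$ is the $\ell_1$ norm. Update sequences start from $\mathbf r=\mathbf 0$. A routing has *slack* $\sigma$ if it is integral and all its link loads are at most $z+\sigma$. How much rerouting is saved by each unit of slack?

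We have not found this question in the literature on ring loading. For general networks, Awerbuch et al. [1] use rerouting to keep the load within a logarithmic factor of the optimum. The closest work on additive errors is that of Gupta et al. [6], who maintain signs for a changing set of vectors in $[-1,1]^n$. They obtain discrepancy $O(\sqrt n)$ with $O(n\log T)$ amortized sign changes over $T$ updates. De Berg et al. [2] prove a trade-off similar in shape to ours for a different problem, conflict-free coloring of intervals.

In this paper, we determine the exact exponent for every $\sigma$. Put $c=2\sigma+1$.

- Slack $\sigma$ can be kept by rerouting at most $13c\,n^{1/c}$ units at each update, however large the demands are (Theorem 6).
- If $n\ge(16c)^c$, there is an update sequence on which slack $\sigma$ requires $n^{1/c}/(128c^3)$ reroutings per update on average (Theorem 8).

Thus exact optimality costs $\Theta(n)$ per update, one spare unit reduces the cost to $\Theta(n^{1/3})$, and two reduce it to $\Theta(n^{1/5})$. In contrast, a half-integral optimum can be maintained at constant cost (Corollary 3). We also show that slack $O(\log^2n)$ can be kept at constant average cost (Theorem 10).

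Several ingredients have precedents. Our first phase is a relative of the greedy procedures in [7, 8, 10]; what we add is its stability. The description of crossing demands by a walk is from Schrijver et al. [13], and padding an instance to make it Eulerian goes back to Frank [5]. The parity of the loads on a tight cut, used in [8] to reach optimality, is what improves our exponent from $1/(2\sigma)$ to $1/(2\sigma+1)$. Rounding along a tree and local search with a quadratic potential both appear in [6]. The lower bound gains one unit at each scale, in the manner of Schmidt [12] and of [2].

## 2. An algorithm for the problem with changing demands

Let $L_k^+=\{o(k),\dots,d(k)-1\}$ be the set of links on the clockwise path of $k$, and let $K_l^+=\{k\mid l\in L_k^+\}$. Put $a_l=\sum_{k\in K_l^+}r_k$, so that $a_n=0$. The load of link $l$ is
$$g(\mathbf x,l)=a_l+\|\mathbf y\|-2\sum_{k\in K_l^+}y_k,\tag{1}$$
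and we let $F(\mathbf x)=\max_l g(\mathbf x,l)$. For an integral routing, (1) gives
$$g(\mathbf x,l)\equiv a_l+\|\mathbf y\|\pmod 2.\tag{2}$$

Let $D(j,l)$ be the total demand of the pairs $k$ for which $L_k^+$ contains exactly one of the links $j,l$. Then
$$D(j,l)=a_j+a_l-2\sum_{k\in K_j^+\cap K_l^+}r_k,\qquad g(\mathbf x,j)+g(\mathbf x,l)\ge D(j,l).\tag{3}$$
Put $D=\max_{j,l}D(j,l)$. By (3), $\bar z\ge D/2$. Equality is well known [11], and also follows from Lemma 1. A link $l$ is *critical* if $D(j,l)=D$ for some $j$. In a routing with $F(\mathbf x)=D/2$, every critical link has load exactly $D/2$.

The algorithm has two phases. The first produces a half-integral optimum which changes little under an update. The second rounds it. Neither phase uses the previous routing.

Let $A=\max_l a_l$, and let $p$ be the first link with $a_p=A$. Since $D(p,n)=A$, we have $A\le D\le2A$. Define
$$\theta=D-A,\qquad M_l=\max_{j\le l}a_j,\qquad Q_l=(M_l-\theta)^+,\qquad Q_0=0.$$
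We divide demand $k$ into $2r_k$ *tokens* of half a unit each. A token is *better* than another if it has a larger destination, or the same destination and a smaller origin. Tokens of the same pair are ranked by a fixed numbering.

**Algorithm Phase 1;**

**begin**
 $P:=\emptyset$;
 **for** $l=1,\dots,n-1$ **do**
 **begin**
  add to the pool $P$ the tokens of all pairs with origin $l$;
  **repeat** $Q_l-Q_{l-1}$ **times**
   [Call] **if** $P\ne\emptyset$ **then** take the best token out of $P$;
 **end**;
 **for** each $k\in K$ **do**
  $\bar y_k:=\frac12$(number of tokens of $k$ taken), $\ \bar x_k:=r_k-\bar y_k$;
**end**;

There are $q=2A-D$ calls in all, and they are made at links $l\le p$. Tokens of one pair can be taken in bulk, so the running time is polynomial in the length of the input.

Let $S=\{k_1,\dots,k_m\}$ be the set of pairs for which $\bar y_k$ is not an integer. Lemma 1 will show that their origins are distinct, and we number them by increasing origin. A *walk* is a sequence $w=(w_0,\dots,w_m)$ with steps $w_i-w_{i-1}=\pm1$ and with $w_m=-w_0$. It defines an integral routing $\mathbf x(w)$ by
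$$y_{k_i}(w)=\bar y_{k_i}+\tfrac12(w_i-w_{i-1}),\qquad y_k(w)=\bar y_k\quad(k\notin S).$$

Suppose first that $\sigma\ge1$, and let $b=\lceil n^{1/c}\rceil$. For $t=0,\dots,c$, divide $\{1,\dots,b^c\}$ into intervals of length $b^t$, called *blocks of level* $t$. We give signs to the set $U$ of origins of $S$ as follows.

Each element of $U$ is the *survivor* of its block of level 0. In a block of level $t\ge1$, list the survivors of its $b$ sub-blocks in increasing order. Couple the first with the second, the third with the fourth, and so on. If the last one is left over, it is the survivor of the block. A couple formed at level $t$ receives the signs $(+1,-1)$ if $t$ is odd, and $(-1,+1)$ if $t$ is even. The survivor at level $c$, if there is one, receives $+1$. Let $s_i$ be the sum of the signs of the first $i$ elements of $U$.

**Algorithm Phase 2** (for $\sigma\ge1$)**;**

**begin**
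 $w_i:=s_i-s_m/2$ for $i=0,\dots,m$; $\ \mathbf x^*:=\mathbf x(w)$;
 **if** $m$ is even and $m\ge2$ **then**
 **begin**
  [Change of parity]
  exchange the signs in each couple of level $c$, and let $\tilde s_i$ be the new sums;
  $w'_i:=\min\{\tilde s_i+1,\ i-1\}$ for $i=0,\dots,m$;
  **if** $F(\mathbf x(w'))<F(\mathbf x(w))$ **then** $\mathbf x^*:=\mathbf x(w')$;
 **end**;
**end**;

For $\sigma=0$, we use the following procedure instead.

**Algorithm Phase 2** (for $\sigma=0$)**;**

**begin**
 find an integral optimum $\hat{\mathbf x}$ by any fixed exact algorithm;
 [Padding] obtain $\mathbf r^+$ from $\mathbf r$ by adding one unit of demand between the ends of each link $l$ with $g(\hat{\mathbf x},l)\not\equiv z\pmod2$;
 apply Phase 1 to $\mathbf r^+$, and call the result $\bar{\mathbf y}^+$;
 **for** each $k\in K$ **do** $y_k^*:=\min\{\bar y^+_k,r_k\}$, $\ x^*_k:=r_k-y^*_k$;
**end**;

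## 3. Proof of the validity of the algorithm

We begin with the properties of Phase 1.

**Lemma 1** *The routing $\bar{\mathbf x}$ has the following properties:*

*(i) $F(\bar{\mathbf x})=\bar z=D/2$;*

*(ii) if $l\ge p$ and $g(\bar{\mathbf x},l)=D/2$, then $l$ is critical or $l\in L_k^+$ for every $k$ with $\bar y_k>0$;*

*(iii) $o(k_1)<\dots<o(k_m)\le p<d(k_1)<\dots<d(k_m)$; and*

*(iv) if all $a_l$ are even, then $\bar{\mathbf x}$ is integral.*

**Proof:**
Fix $l\ge p$, and call a token *long* if its destination exceeds $l$. Long tokens are better than all others. For $j\le p$, let $H_j$ be the number of long tokens with origin at most $j$. It is nondecreasing in $j$, and $H_j=a_j+a_l-D(j,l)$ by (3). Let $f_l$ be the number of calls which do not take a long token.

Suppose that $f_l>0$, and let the last such call be made at link $j$. All $H_j$ long tokens added so far have been taken by earlier calls, so $f_l\le Q_j-H_j$. Since $Q_j>0$, we have $Q_j=a_i-\theta$ for some $i\le j$. Hence
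$$f_l\le a_i-\theta-H_i=(A-a_l)-(D-D(i,l)).\tag{4}$$
For $l=p$ the right side is not positive, so $f_p=0$. Thus every call takes a token, and every token taken satisfies $o(k)\le p<d(k)$.

For $l\ge p$, exactly $q-f_l$ of the tokens taken have $l\in L_k^+$. By (1),
$$g(\bar{\mathbf x},l)=a_l+q/2-(q-f_l)=D/2-(A-a_l)+f_l.$$
If $f_l=0$, this is at most $D/2$, and $l\in L_k^+$ whenever $\bar y_k>0$. If $f_l>0$, it is at most $D(i,l)-D/2\le D/2$ by (4), and it equals $D/2$ only if $l$ is critical. This proves (ii).

For $l<p$, the $Q_l\ge a_l-\theta$ tokens taken at links up to $l$ all have $l\in L_k^+$. So $g(\bar{\mathbf x},l)\le a_l+q/2-(a_l-\theta)=D/2$, and (i) follows.

If $L_k^+\subsetneq L_{k'}^+$, the tokens of $k'$ are better than those of $k$ and enter the pool no later. So $\bar y_k>0$ implies $\bar y_{k'}=r_{k'}$. Therefore the intervals $L_k^+$, $k\in S$, all contain $p$, and none contains another. This is (iii).

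If all $a_l$ are even, then so are $D$, $\theta$ and all $Q_l$. The calls at each link can then be grouped in twos. By induction, each group finds an even number of tokens of every pair in the pool, and takes two tokens of the same pair. This proves (iv). □

**Lemma 2** *Let Phase 1 produce $\bar{\mathbf y}$ for $\mathbf r$ and $\bar{\mathbf y}'$ for $\mathbf r'=\mathbf r+\mathbf e_k$. At most five of the tokens of $\mathbf r$ are taken in just one of the two runs, and $\|\bar{\mathbf y}-\bar{\mathbf y}'\|\le7/2$.*

**Proof:**
Consider the procedure with an arbitrary set of tokens and arbitrary numbers of calls at the links. Say that two pools are *close* if they are equal, or if one consists of the other and one more token. Close pools remain close when the same token is added to both, and also when a call is made on both. Comparing the final pools, we obtain two facts. One additional call changes the set of tokens taken by at most one token. One additional token changes it by at most that token and one other.

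We next compare the calls for $\mathbf r$ and $\mathbf r'$. We have $M'_j-M_j\in\{0,1\}$, and the value is 1 exactly when $M_j=a_i$ for some $i\in L_k^+$ with $i\le j$. If this holds for $j$, it holds for every index between $j$ and $d(k)-1$. So these indices form an interval, possibly empty. The indices with $M_j\ge\theta$ form a final interval. Consequently
$$(M'_j-\theta)^+-(M_j-\theta)^+$$
is the indicator function of an interval, and replacing $M$ by $M'$ adds at most one call and removes at most one.

Each of $A$ and $D$ increases by 0 or 1, so $|\theta'-\theta|\le1$. Replacing $\theta$ by $\theta'$ therefore adds or removes at most one further call. Finally, $\mathbf r'$ has two new tokens. Altogether at most $3+2$ old tokens and 2 new tokens are affected. □

**Corollary 3** *Phase 1 maintains an optimal fractional routing, which is half-integral, and reroutes at most $5/2$ units at each update.*

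We now consider the rounding.

**Lemma 4** *Let $w$ be a walk. Then*
$$g(\mathbf x(w),l)-g(\bar{\mathbf x},l)=\begin{cases}-w_i,& l\le p,\quad i=|\{k\in S\mid o(k)\le l\}|,\\ \phantom{-}w_i,& l>p,\quad i=|\{k\in S\mid d(k)\le l\}|.\end{cases}$$

**Proof:**
By Lemma 1(iii), $S\cap K_l^+$ is $\{k_1,\dots,k_i\}$ in the first case and $\{k_{i+1},\dots,k_m\}$ in the second. By (1), the load changes by $\frac12(w_m-w_0)-(w_i-w_0)=-w_i$ in the first case, and by $\frac12(w_m-w_0)-(w_m-w_i)=w_i$ in the second. □

**Lemma 5** *For $\sigma\ge1$, the signs of Phase 2 have the following properties:*

*(i) $-\sigma\le s_i\le\sigma+1$ for all $i$, and $s_m$ is 0 for even $m$ and 1 for odd $m$;*

*(ii) adding one element to $U$, or deleting one, changes at most $c(b-1)$ other signs; and*

*(iii) for even $m\ge2$, $w'$ is a walk with $w'_0=-1$ and $-\sigma\le w'_i\le\sigma+1$, and at most $b+\sigma+2$ of its steps differ from those of $w$.*

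**Proof:**
The couples of one level span disjoint intervals, so an initial segment of $U$ separates at most one of them. Thus an odd level contributes 0 or 1 to $s_i$, and an even level contributes 0 or $-1$. The survivor at level $c$ lies after all couples of that level, so together with them it still contributes 0 or 1. There are $\sigma+1$ odd levels and $\sigma$ even levels, which gives (i).

Suppose that $u$ is added or deleted. Blocks not containing $u$ keep their couples and survivors. Any other element which changes its sign is therefore the survivor of a maximal block not containing $u$. There are $c(b-1)$ such blocks, so (ii) holds.

For even $m$, there is no survivor at level $c$. After the exchange, which affects at most $b$ signs, level $c$ contributes 0 or $-1$. Hence $-\sigma\le\tilde s_i+1\le\sigma+1$ and $\tilde s_0=\tilde s_m=0$. The sequences $\tilde s_i+1$ and $i-1$ have steps $\pm1$ and equal parities, so their minimum also has steps $\pm1$. It starts at $-1$ and, as $m\ge2$, ends at $1$. It lies in $[-\sigma,\sigma+1]$ because $\sigma\ge1$. It agrees with $\tilde s_i+1$ for $i\ge\sigma+2$, so at most $\sigma+2$ further steps are altered. □

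**Theorem 6** *For every integer $\sigma\ge0$ and $c=2\sigma+1$, the algorithm produces a routing with slack $\sigma$ which depends only on the current demands. Each update reroutes at most $13c\,n^{1/c}$ units.*

**Proof:**
First let $\sigma=0$. Extend $\hat{\mathbf x}$ by routing each added unit on its own link. This gives a routing of $\mathbf r^+$ in which all loads are at most $z$ and have the same parity. By (2), all $a_l^+$ have the parity of $a_n^+=0$. By Lemma 1(i) and (iv), $\bar{\mathbf y}^+$ is integral and its loads are at most $z$.

Since $\mathbf y^*\le\bar{\mathbf y}^+$ and $\mathbf r-\mathbf y^*\le\mathbf r^+-\bar{\mathbf y}^+$, the routing $\mathbf x^*$ is optimal. As $\bar{\mathbf y}\le\mathbf r$, Lemma 2 gives
$$\|\mathbf y^*-\bar{\mathbf y}\|\le\|\bar{\mathbf y}^+-\bar{\mathbf y}\|\le7n/2.$$
So an update changes $\mathbf y^*$ by at most $7n+7/2\le13n$.

For $\sigma\ge1$, the theorem follows from two claims.

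**Claim 1** *$F(\mathbf x^*)\le z+\sigma$.*

**Proof:**
If $m=0$, then $\mathbf x^*=\bar{\mathbf x}$ is optimal. If $m$ is odd, then $|w_i|\le\sigma+\frac12$ by Lemma 5(i). Lemma 4 gives $F(\mathbf x(w))\le\bar z+\sigma+\frac12$, and the claim follows because the left side is an integer.

Let $m\ge2$ be even. Both $w$ and $w'$ take their values in $[-\sigma,\sigma+1]$. Hence $F(\mathbf x^*)\le\bar z+\sigma+1$, which suffices if $z>\bar z$. It remains to treat the case $z=\bar z=D/2$.

Suppose that $g(\mathbf x(w),l)\ge z+\sigma+1$ for some link $l$. By Lemma 4, this is possible only with equality, and only if $l>p$, $g(\bar{\mathbf x},l)=D/2$ and $w_i=\sigma+1$ for the corresponding index $i$. Since $w_0\le0$, we have $i\ge1$, that is, $l\notin L_{k_1}^+$. By Lemma 1(ii), $l$ is critical. In the same way, if $w'$ also fails, there is a critical link $l'$ with $g(\mathbf x(w'),l')=z+\sigma+1$.

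An integral optimum gives both $l$ and $l'$ the load $D/2$. So $a_l\equiv a_{l'}\pmod2$ by (2). Applying (2) to the equality $g(\mathbf x(w),l)=g(\mathbf x(w'),l')$, we find that $\|\mathbf y(w)\|$ and $\|\mathbf y(w')\|$ have the same parity. But
$$\|\mathbf y(w)\|=\|\bar{\mathbf y}\|+w_m=\|\bar{\mathbf y}\|,\qquad\|\mathbf y(w')\|=\|\bar{\mathbf y}\|+w'_m=\|\bar{\mathbf y}\|+1,$$
a contradiction. Thus one of the two walks gives slack $\sigma$. □

**Claim 2** *An update changes $\mathbf y^*$ by at most $13c\,n^{1/c}$.*

**Proof:**
By Lemma 2, $\bar{\mathbf y}$ changes by at most $7/2$. So at most seven pairs enter or leave $S$, and their roundings account for at most another $7/2$. The set $U$ changes by at most seven elements. By Lemma 5(ii), at most $7c(b-1)$ of the pairs which stay in $S$ change their sign. Hence $\mathbf y(w)$ changes by at most $7+7c(b-1)$.

Both before and after the update, $\|\mathbf y^*-\mathbf y(w)\|\le b+\sigma+2$ by Lemma 5(iii). Since $b-1<n^{1/c}$ and $c\ge3$, the total is at most
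$$7+7c(b-1)+2(b+\sigma+2)\le(7c+2)n^{1/c}+c+12\le13c\,n^{1/c}.\quad□$$

This proves the theorem. □

## 4. Proof that the exponent is best possible

Let $n\ge(16c)^c$ and $C=2c$. Let $B$ be the largest multiple of $C$ with $4B^c\le n$, and write $B=C\beta$. Since $(n/4)^{1/c}\ge n^{1/c}/4\ge2C$, we have $\beta\ge2$ and $B\ge n^{1/c}/8$.

Put $N=2B^c$. We use only the pairs $(j,j+N)$ for $1\le j\le N$, with demands 0 or 1. We refer to this pair as *slot* $j$, and call it *active* if its demand is 1.

**Lemma 7** *Consider an integral routing of the active slots.*

*(i) For $2\le j\le N$, the loads of links $j-1$ and $j$ differ by exactly one if slot $j$ is active, and are equal otherwise. The signed difference depends only on the direction of slot $j$.*

*(ii) If the number of active slots is odd and the routing has slack $\sigma$, then the loads of links $1,\dots,N$ differ by at most $c$.*

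**Proof:**
Slot $j$ is the only slot with an end at node $j$, which gives (i).

Let $m$ slots be active, with $m$ odd. For each link, the active slots whose clockwise path contains it form an initial or a final segment. Routing the active slots in alternating directions therefore gives $z\le(m+1)/2$. For $j\le N$, each active slot uses exactly one of the links $j$ and $j+N$, so their loads sum to $m$. With slack $\sigma$, both loads lie between $(m-1)/2-\sigma$ and $(m+1)/2+\sigma$. □

We arrange the links $1,\dots,N$ in a tree of blocks, unrelated to those of Section 2. A block of level 0 is a set $\{2u-1,2u\}$. For $1\le i\le c$, a block of level $i$ is the union of $B$ consecutive blocks of level $i-1$, its *children*. Slot $j$ is *inside* a block if the block contains links $j-1$ and $j$. The slot between two consecutive children of a block is a *separator* of that block.

All even slots are active permanently. In each block of positive level, exactly one separator is active, and we call it the *cursor*. The cursor has $C$ possible positions: position $h$, for $0\le h<C$, is the separator following child $h\beta+1$. Slot 1 is made permanently active if this is needed to make the number of active slots odd.

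For each $(t_1,\dots,t_c)\in\{0,\dots,B-1\}^c$, there is a *checkpoint* at which all cursors of level $i$ are at position $t_i\bmod C$. The update sequence first inserts the demands of checkpoint $(0,\dots,0)$. It then visits the checkpoints in lexicographic order, moving each cursor by one removal and one insertion.

There are $B^{c-i}$ cursors of level $i$, and $t_i$ changes fewer than $B^i$ times. So the number of updates is at most
$$2B^c+2cB^c\le4cB^c.\tag{5}$$

**Theorem 8** *Let $\sigma\ge0$ be an integer, $c=2\sigma+1$ and $n\ge(16c)^c$. On the above sequence, any choice of integral routings which has slack $\sigma$ at the checkpoints reroutes at least $n^{1/c}/(128c^3)$ units per update on average.*

**Proof:**
Let $T$ be the total number of units rerouted. The *range* of a block is the difference between its largest and smallest link loads. A block of level $i$ is *good* at a checkpoint if its range is at least $i+1$, and *bad* otherwise. Let $\pi_i$ be the proportion of bad cases among all combinations of a block of level $i$ and a checkpoint. Lemma 7 gives $\pi_0=0$ and $\pi_c=1$.

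Fix $i\ge1$. A *sweep* is a maximal run of checkpoints with the same values of $t_1,\dots,t_{i-1}$ and $\lfloor t_i/C\rfloor$. There are $B^i/C$ sweeps, all of the same length. During a sweep, the cursors of level $i$ spend equally many checkpoints at each position, and the cursors of lower levels do not move.

A block of level $i-1$ is *touched* in a sweep if a slot inside it is rerouted between the first and last checkpoints of the sweep. If it is not touched, then by Lemma 7(i) the differences between its link loads stay fixed. In that case it is good throughout the sweep or bad throughout. Call it *sound* if it is untouched and good.

**Claim 3** *Suppose that a block $v$ of level $i$ has $e$ children which are not sound in a given sweep. Then $v$ is bad at a proportion at most $1/C+e/B$ of the checkpoints of this sweep.*

**Proof:**
Call a position *flat* if $v$ is bad at some checkpoint of the sweep at which its cursor has that position. At such a checkpoint, $v$ has range at most $i$, while each sound child has range at least $i$. So all sound children have the same maximum load.

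Let there be $f$ flat positions. We show that $f\le1+e/\beta$, and we may assume that $f\ge2$. Regard the children of $v$ as cyclically ordered. The flat positions cut them into $f$ arcs, each having at least $\beta$ children.

Suppose that two sound children lie in different arcs. In each of them choose a link of maximum load. As these children are untouched, the same two links $l<l'$ serve for the whole sweep. By Lemma 7(i), the difference of their loads has the parity of the number of active slots among $l+1,\dots,l'$. During the sweep, only the cursor of $v$ can alter this number.

Now consider the two flat positions which bound the arc of one of these children. Exactly one of them lies between $l$ and $l'$. The load difference is therefore odd at one of these two positions. This is impossible, since at each flat position there is a checkpoint where the difference is zero.

Thus all sound children lie in one arc, and $e\ge(f-1)\beta$. The proportion of checkpoints at which $v$ is bad is at most $f/C\le1/C+e/B$. □

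There are $B^{c-i+1}\cdot B^i/C=B^{c+1}/C$ combinations of a block of level $i-1$ and a sweep. Each rerouting touches at most one of them. The combinations in which the block is bad throughout make up a proportion at most $\pi_{i-1}$. Averaging Claim 3 over all blocks $v$ and all sweeps, we obtain
$$\pi_i\le\pi_{i-1}+\frac1C+\frac{TC}{B^{c+1}}.$$
Summing over $i=1,\dots,c$ gives $1\le\frac12+2c^2T/B^{c+1}$, that is, $T\ge B^{c+1}/(4c^2)$. By (5), the average per update is at least $B/(16c^3)\ge n^{1/c}/(128c^3)$. □

The sequence does not depend on the routings chosen. So the bound applies to randomized algorithms, and to algorithms which know all future updates.

**Corollary 9** *For every fixed integer $\sigma\ge0$, the amount of rerouting per update needed to keep slack $\sigma$ is $\Theta(n^{1/(2\sigma+1)})$, both in the worst case and on average.*

## 5. Constant rerouting per update

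If an average of $\rho\ge1$ reroutings per update suffices for slack $\sigma$ on all sequences, then Theorem 8 implies $n\le(128c^3\rho)^c$. For constant $\rho$, this forces $\sigma=\Omega(\log n/\log\log n)$. We show that polylogarithmic slack is enough when the routing may depend on the past.

**Theorem 10** *Let $\lambda=\lceil\log_2n\rceil+1$. There is a deterministic online algorithm which keeps slack $4\lambda^2$ and reroutes at most 16 units per update on average.*

**Proof:**
We keep Phase 1 and the walk $w_i=s_i-s_m/2$, but choose the signs $\varepsilon_u$, $u\in U$, differently. Let $I$ and $J$ range over the dyadic intervals of $\{1,\dots,2^{\lambda-1}\}$. Each point lies in $\lambda$ of them. Define
$$\mu(I)=\sum_{u\in U\cap I}\varepsilon_u,\qquad\varphi(I)=\sum_{J\supseteq I}\mu(J),\qquad\Phi=\sum_I\mu(I)^2.$$

At an update, first delete the origins of the pairs which leave $S$. Then insert, with sign $+1$, the origins of those which enter $S$. After each such operation, as long as some $u\in U$ satisfies $\varepsilon_u\varphi(\{u\})\ge2\lambda$, reverse the sign of $u$. A reversal changes $\Phi$ by $4\lambda-4\varepsilon_u\varphi(\{u\})\le-4\lambda$, so this process stops.

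When it stops, $|\varphi(I)|<2\lambda$ for every $I$. Indeed, suppose that $I$ is a maximal interval with $\varphi(I)\ge2\lambda$. Then $\mu(I)>0$. Passing repeatedly to a half on which $\mu$ is positive, we reach an element $u\in U$ with $\varepsilon_u=1$ and $\varphi(\{u\})\ge2\lambda$, a contradiction. The negative case is symmetric.

It follows that $|\mu(I)|<4\lambda$ for every $I$. An initial segment is a disjoint union of at most $\lambda-1$ dyadic intervals, so $|w_i|\le4\lambda(\lambda-1)+2\lambda\le4\lambda^2$. Lemma 4 now gives the slack.

An insertion or deletion at $u$ increases $\Phi$ by at most $2|\varphi(\{u\})|+\lambda\le5\lambda$. Since $\Phi$ starts at zero and is nonnegative, there are at most $5/4$ reversals per operation on average. As in Claim 2, an update involves at most seven operations, and apart from the reversals it changes $\mathbf y$ by at most 7. The average is therefore at most $7+35/4<16$. □

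The least slack attainable with 16 reroutings per update on average thus lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. We have not determined its exact order.
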